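# Strategic Classification with Euclidean Costs in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Megiddo, Papadimitriou and Wootters found that gaming can make learning easy. When the cost of manipulation is *separable*, a polynomial-time learner nearly matches the best of all classifiers, however complicated the target is. Separable costs, however, make the problem one-dimensional. For the Euclidean costs that dominate later work, efficient learners in high dimension have competed only with restricted families, such as linear classifiers.

We show that the phenomenon extends to Euclidean costs in any dimension, provided that individuals differ in how much they would pay to be accepted. Our algorithm comes within $\varepsilon$ of the best of all classifiers, for an arbitrary target, in time $C_\varepsilon\, n^{\tilde O(1/\varepsilon^2)}$. The features may have any distribution of bounded density relative to a regular product measure, such as a Gaussian of bounded covariance or the uniform measure on a box. The exponent is optimal up to logarithmic factors, even for sample complexity. If all individuals value acceptance equally, $n^{\Omega(n)}$ examples are needed.

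The proof rests on a splitting theorem. As far as gaming is concerned, the population is close to the product of a space of constant dimension, whose coordinates are nonlinear scores, and a space that can be ignored.

## 1 Introduction

A lender who publishes a scoring rule should expect applicants to respond to it. An applicant may pay down one balance, postpone one purchase and round up one estimate of income. No single change is large, but there are hundreds of attributes to adjust. Which rule should the lender publish, and can she find it?

Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] cast this question as a game between Jury, who publishes a classifier, and Contestant, who pays to change his input. They set Jury a demanding goal: from labeled examples of an *arbitrary* target, she should nearly match the best of *all* classifiers. Without gaming this is hopeless. They proved that it takes only polynomial time when the cost has the separable form $\max\{0,c_2(y)-c_1(x)\}$, and attributed this to a smoothing effect of Contestant's moves. For general metrics they proved NP-hardness.

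Neither result covers Euclidean distance, although it enters the cost in their experiments and has since become the standard choice. Under a separable cost, every classifier acts as a threshold on one known number. It is therefore unclear whether gaming really removes the hardness of learning, or whether separable costs just leave Jury very little to choose.

**Informal description of our model and results.** We keep their benchmark and again assume nothing about the target. The cost of a move depends on its Euclidean length, and possibly on a few distinguished attributes. Each Contestant has a private valuation for being accepted, with bounded density.

- We give a polynomial-time approximation scheme for Jury's problem in $\mathbb R^n$.
- We show that a near-optimal classifier needs only a bounded number of attributes and nonlinear scores, whatever the dimension and the target.
- We show that the exponent of the running time is nearly optimal, and that the spread in valuations cannot be dropped.

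### 1.1 Our model

**Definition 1.1 (Classification game with private valuations).** Fix an input space $X$ and a cost $c:X\times X\to\mathbb R_+$ with $c(a,a)=0$. Fix a distribution $\mathcal D$ over triples consisting of an input $a\in X$, a valuation $\theta\in(0,1]$ and a label $h\in\{-1,1\}$.

1. Jury, who knows $c$, draws examples $(a,\theta,h)$ from $\mathcal D$. She publishes the set $S\subseteq X$ of inputs that she accepts.
2. Contestant receives a fresh pair $(a,\theta)$. He presents an input $a'$ maximizing $\theta\,\mathbf 1\{a'\in S\}-c(a,a')$, and stays at $a$ if he is indifferent.

Jury's payoff is the probability that the outcome agrees with the label.

The *price* of acceptance at $a$ is
$$c_S(a)=\min\Big\{1,\ \inf_{a'\in S}c(a,a')\Big\}.$$
Contestant is accepted exactly when $\theta>c_S(a)$, and we keep this rule when the infimum is not attained. Jury's payoff and the *strategic maximum* are thus
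$$\mathrm{pay}(S)=\Pr[h=-1]+\mathbb E\big[h\,\mathbf 1\{\theta>c_S(a)\}\big],\qquad \mathrm{OPT}=\sup_{S\subseteq X}\mathrm{pay}(S).\tag{1}$$

**Remark 1.2.** When $h$ is a function of $(a,\theta)$, this is an instance of the game in [HMPW16]. Take the population $X\times(0,1]$ and the cost $2c(a,a')/\theta$, under which the valuation can be misreported for free. If $\theta$ is independent of $(a,h)$ and has a known law, Jury can simulate it, so her examples need not contain it.

### 1.2 Strategy-robust learning

**Definition 1.3.** An algorithm is an $(\varepsilon,\delta)$ *strategy-robust learner* for a family of pairs $(c,\mathcal D)$ if, for every pair in the family, it returns with probability at least $1-\delta$ a set $S$ with $\mathrm{pay}(S)\ge\mathrm{OPT}-\varepsilon$.

Competing with all sets is a much stronger demand than competing with halfspaces. For example, let $x$ be standard Gaussian in $\mathbb R^n$, let $c(x,y)=|x-y|$, let $\theta$ be independent and uniform, and let $h=\operatorname{sign}(|x|^2-n)$. Every halfspace has payoff $1/2+o(1)$. The set $\{|x|\ge\sqrt n+1/2\}$ has payoff about $0.86$.

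### 1.3 Our contributions

**Theorem 1.4 (Informal).** Let the cost be Euclidean, let valuations have bounded density, and let the features have bounded density relative to a known regular product measure. Then there is a strategy-robust learner for arbitrary targets with running time $C_\varepsilon\, n^{\tilde O(1/\varepsilon^2)}$. Its classifier depends on at most $C_\varepsilon$ attributes and scores.

The target may be hard to learn, or even pseudorandom. Contestant may use unlimited computation to exploit the classifier.

**Theorem 1.5 (Informal).** In the same setting, every strategy-robust learner needs $n^{\Omega(1/\varepsilon^2)}$ examples. With identical valuations it needs $n^{\Omega(n)}$ examples, already for constant $\varepsilon$.

Thus, in the exponent of $n$, time and sample complexity agree up to logarithmic factors. The constant $C_\varepsilon$ comes from an iterated regularity argument and is enormous. The result settles polynomial-time solvability, but it does not give a practical method.

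### 1.4 Related work

Algorithms with guarantees for Euclidean costs have mostly concerned linear classifiers [BS11, DRS+18, SVXY21]. The last of these papers also allows individual valuations. Statistical guarantees relative to a fixed hypothesis class appear in [ZC21, CMMS24, FMN+26]. Trachtenberg and Rosenfeld [TR25] study which nonlinear decision regions survive Euclidean gaming, and Geary, Gao and Gouk [GGG26] give practical methods for nonlinear models. Jagadeesan, Mendler-Dünner and Hardt [JMH21] observed that randomness in responses removes discontinuities from the game. We know of no earlier polynomial-time learner that approaches the unrestricted strategic maximum for Euclidean costs in high dimension.

The closest learning results are those of Lange, Marcussen and Vasilyan [LMV26a, LMV26b], on adversarially robust classifiers and proper learning of Lipschitz functions for Gaussian inputs. Prices are Lipschitz, but a Lipschitz function need not be the price of any set. Unlike Lipschitz functions, prices do not form a convex family.

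Our first step is the low-degree method of [LMN93, KOS08]. Lemma 2.6 is a variant of the decomposition of De and Servedio [DS14], and the notion of regularity is theirs. Dimension reduction for Gaussian noise stability appears in [DMN17, GKR18]. The links between small Hessians, tensor contractions and normal approximation are from [Cha09, NPR09]. Meckes [Mec09] proved that eigenfunctions whose gradients have nearly constant length are nearly normal, and an exact splitting along extremal eigenfunctions appears in [CZ17]. Our splitting is approximate, holds along nonlinear scores on non-Gaussian spaces, and controls worst-case moves as well as distributions.

## 2 Euclidean cost functions

Fix a parameter $K\ge1$. Inputs are pairs $(w,x)\in\mathbb R^k\times\mathbb R^n$ with $0\le k\le K$. The few attributes $w$ may enter the cost in an essentially arbitrary way.

**Definition 2.1.** A cost is *$K$-Euclidean* if
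$$\min\{1,\ c((w,x),(w',x'))\}=\Phi(w,w',|x-x'|),$$
where $\Phi(w,w',t)$ is $K$-Lipschitz in each argument, is nondecreasing in $t$, and equals $1$ whenever $|w-w'|\ge K$ or $t\ge K$.

Examples include $|x-y|^p$ for $p\ge1$. They also include the cost $(1-\gamma)\langle\alpha,y-x\rangle_++\gamma|y-x|^2$, with $\gamma>0$, from the experiments of [HMPW16]. There, $w$ is the coordinate along $\alpha$.

A *shape* is a probability density $\rho$ that is smooth and positive on an open interval, vanishes elsewhere, and for which the Sobolev space $H^1(\rho)$ embeds compactly in $L^2(\rho)$. Gaussian, uniform and smooth strongly log-concave densities are shapes. So is every smooth density on a bounded interval that is bounded above and away from zero. Fix a finite family $\mathcal R$ of shapes.

**Definition 2.2.** A *reference measure* is a measure on $\mathbb R^n$ that, after a rigid motion, is a product $\mu=\bigotimes_i\mu_i$, where $\mu_i$ is a shape from $\mathcal R$ dilated by a factor $\sigma_i\in(0,K]$. The distribution $\mathcal D$ is *admissible* for $\mu$ if:

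- the law of $x$ has density at most $K$ with respect to $\mu$;
- $\mathbb E|w|\le K$;
- given $(w,x)$, the valuation $\theta$ has density at most $K$.

Every nondegenerate Gaussian with covariance at most $K^2I$ is a reference measure. Apart from these three conditions, $w$, $x$, $\theta$ and $h$ may depend on each other arbitrarily.

**Theorem 2.3.** Fix $K$, $\mathcal R$ and $\varepsilon\in(0,1/2)$. There are a constant $C=C(K,\mathcal R,\varepsilon)$ and a degree $d=O_{K,\mathcal R}(\varepsilon^{-2}\log^2(1/\varepsilon))$ for which the following holds.

For every $n$, every $K$-Euclidean cost, every reference measure $\mu$ and every admissible $\mathcal D$, Algorithm 1 uses at most $Cn^{O(d)}\log(2/\delta)$ examples and time. With probability at least $1-\delta$ it returns a set $S$ with
$$\mathrm{pay}(S)\ge\mathrm{OPT}-\varepsilon .$$
Membership in $S$ can be decided in time $Cn^{O(d)}$. It depends only on $w$, at most $C$ coordinates of $x$, and at most $C$ scores. Each score is a polynomial of degree at most $d$ in fixed univariate functions of the coordinates.

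We first give the intuition. Since valuations are spread out, the payoff depends only on the low-frequency part of the data, which Jury can estimate. She writes this part as a function of a few coordinates $x_H$ and a few scores $s(x)\in\mathbb R^r$. The scores resemble $(|x|^2-n)/(2\sqrt n)$ in Gaussian space: they are nonlinear, but almost affine on every bounded ball around a typical point. Their gradients are almost orthonormal, so changing the scores by $z$ takes a move of length about $|z|$.

Jury can therefore play any strategy of a small game on $\mathbb R^H\times\mathbb R^r$. The harder direction is that no other classifier does better. For this we use a measure-preserving flow to express $\mu$, approximately, as a mixture of isometric copies of the small game.

> **Algorithm 1: strategy-robust learning for Euclidean costs**
>
> **Inputs:** examples from $\mathcal D$, the function $\Phi$ and the measure $\mu$.
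>
> 1. Estimate the polynomials $b_1,\dots,b_J$ of Lemma 2.5.
> 2. Compute the coordinates $H$, the scores $s$ and the functions $g_j$ of Lemma 2.8.
> 3. Search a grid for a finite set $S'\subset\mathbb R^k\times\mathbb R^H\times\mathbb R^r$ that nearly maximizes the value $V(S')$ in (6).
>
> **Return:** $\mathrm{lift}(S')=\{(w,x): (w,x_H,z)\in S'\text{ for some }z\text{ with }|z-s(x)|\le\eta\}$, where $\eta$ is chosen in Section 2.2.

**Remark 2.4 (Input to Algorithm 1).** As in [DS14], we use real arithmetic with exact singular value decompositions. The algorithm evaluates $\Phi$. It also uses finitely many univariate functions and numerical tables that depend only on $K,\mathcal R,\varepsilon$.

We prove the theorem with a loss of $O(\varepsilon)$, where the implied constant is absolute. Below, $C$ denotes constants depending only on $K,\mathcal R,\varepsilon$, and $C_m$ may also depend on an integer $m$. Function norms are taken under $\mu$, and matrix norms are operator norms unless marked $F$ for Frobenius.

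### 2.1 From payoffs to polynomials

After a rigid motion, $\mu$ is a product. We may also assume that every $\sigma_i$ is an integer power of $1+\varepsilon/K^3$. Indeed, shrinking the coordinates to achieve this changes distances by a factor of at most $1+\varepsilon/K^3$. It therefore changes prices by at most $\varepsilon/K$, and payoffs by at most $\varepsilon$.

Let $L_i$ be the self-adjoint operator of the form $\int (u')^2d\mu_i$ on $H^1(\mu_i)$, with the sign convention $L_iu=u''+(\log\mu_i)'u'$. By compactness, $-L_i$ has an orthonormal eigenbasis $1,\varphi_{i,1},\varphi_{i,2},\dots$, with eigenvalues increasing to infinity. All nonzero eigenvalues are at least some $\lambda_0=\lambda_0(K,\mathcal R)>0$. Products of these functions form an eigenbasis of $L=\sum_iL_i$. In particular, $\mu$ satisfies the Poincaré inequality $\operatorname{Var}f\le\lambda_0^{-1}\mathbb E|\nabla f|^2$. Let $P_t=e^{tL}$ be the associated symmetric Markov semigroup.

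Put $\kappa=\varepsilon/K^2$. Partition $\{|w|\le K/\varepsilon\}\times(0,1]$ into $J=(2K/\varepsilon)^{O(K)}$ cells of diameter at most $\kappa$, with representatives $(w_j,\theta_j)$. Define
$$U_j^S(x)=\min\Big\{1,\ \frac{(\theta_j-c_S(w_j,x))_+}{\kappa}\Big\}.$$
Prices are $K$-Lipschitz in $w$ and in $x$, so $U_j^S$ is $(K/\kappa)$-Lipschitz. Set
$$t=\frac{\varepsilon^2}{K^6\ln(2J)},\qquad \Lambda=\frac{\ln(JK/\varepsilon)}{t},\qquad d=\lceil\Lambda/\lambda_0\rceil .$$

Each coordinate has at most a constant number $B$ of nonconstant eigenfunctions with eigenvalue at most $\Lambda$. If it has any, then $\sigma_i$ is bounded below, so only finitely many different marginals contribute. Introduce a variable $\xi_{i,a}$ for each of these eigenfunctions $\varphi_{i,a}$. A *polynomial in $\xi$* will always have at most one variable from each coordinate in each monomial.

A *basis* $\psi$ assigns to each coordinate $i$ orthonormal mean-zero functions $\psi_{i,a}\in L^2(\mu_i)$. We write $p[\psi]$ for the result of substituting $\xi_{i,a}=\psi_{i,a}(x_i)$ in $p$. The norm $\|p\|=\|p[\psi]\|_2$ does not depend on the basis.

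**Lemma 2.5.** With $Cn^{O(d)}\log(2/\delta)$ examples and time, Jury can find polynomials $b_1,\dots,b_J$ in $\xi$ of degree at most $d$ with the following property. With probability at least $1-\delta$, each has norm at most $K+1$, and for all $S$ simultaneously,
$$\Big|\mathrm{pay}(S)-\Pr[h=-1]-\sum_j\langle b_j[\varphi],U_j^S\rangle\Big|\le13\varepsilon .$$

*Proof.* We begin with Davies's estimate [Dav89]. Let $F$ be bounded and $K$-Lipschitz, and put $u_t=P_te^{-\alpha F}$. Then
$$\frac{d}{dt}\int e^{2\alpha F}u_t^2\,d\mu=-2\int e^{2\alpha F}\big(|\nabla u_t|^2+2\alpha u_t\nabla F\cdot\nabla u_t\big)d\mu\le2\alpha^2K^2\int e^{2\alpha F}u_t^2\,d\mu .$$
The integral equals $1$ at $t=0$. By Cauchy–Schwarz, if $x\sim\mu$ and $x'\sim P_t(x,\cdot)$, then $\mathbb E\,e^{\alpha(F(x)-F(x'))}\le e^{\alpha^2K^2t}$ for all real $\alpha$. The usual bound on a maximum of subgaussian variables shows that
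$$\Delta=\max_j|c_S(w_j,x)-c_S(w_j,x')|$$
has mean at most $2K\sqrt{t\ln(2J)}=2\varepsilon/K^2$.

Now draw $(w,x,\theta,h)\sim\mathcal D$, and then $x'\sim P_t(x,\cdot)$. The mean of $\Delta$ is now at most $2\varepsilon/K$. With probability at least $1-\varepsilon$, the pair $(w,\theta)$ lies in some cell $j$. In that case $U_j^S(x')=\mathbf 1\{\theta>c_S(w,x)\}$, unless
$$|\theta-c_S(w,x)|\le(K+2)\kappa+\Delta .$$
Given $(w,x,x')$, the valuation has density at most $K$. So this exception has probability at most $2K\big((K+2)\kappa+\mathbb E\Delta\big)\le10\varepsilon$.

Let $a_j$ be the $\mu$-density of the signed measure $\mathbb E[h\,\mathbf 1\{(w,\theta)\in\text{cell }j,\ x\in\cdot\,\}]$, so that $|a_j|\le K$. We have shown that the last term of the payoff in (1) is within $11\varepsilon$ of
$$\sum_j\langle a_j,P_tU_j^S\rangle=\sum_j\langle P_ta_j,U_j^S\rangle .$$
Deleting the components of $P_ta_j$ with eigenvalue above $\Lambda$ changes this sum by at most $JKe^{-t\Lambda}=\varepsilon$.

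What remains is a combination of at most $(nB+1)^d$ monomials of degree at most $d$. The coefficient of a monomial $\chi$ with eigenvalue $\lambda$ is $e^{-t\lambda}\,\mathbb E_{\mathcal D}[h\,\mathbf 1\{\text{cell }j\}\chi(x)]$. The variable in this expectation has second moment at most $K$. Estimating each coefficient by a median of means gives every polynomial to within $\varepsilon/J$ in norm. ∎

### 2.2 From polynomials to scores

A *form* of degree $\ell\ge1$ is a homogeneous polynomial $p=\sum T_{e_1\dots e_\ell}\xi_{e_1}\cdots\xi_{e_\ell}$. Here $T$ is symmetric and vanishes when two indices belong to the same coordinate, so $\|p\|^2=\ell!\,\|T\|_F^2$. A *flattening* of $T$ is the matrix whose rows are indexed by the first $q$ indices and whose columns are indexed by the rest, for some $1\le q<\ell$.

For $\ell\ge2$, the form is *$\tau$-regular* if all its flattenings have norm at most $\tau$. For $\ell=1$, it is $\tau$-regular if all its coefficients are at most $\tau$ in absolute value.

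**Lemma 2.6 (Decomposition).** For all $d,J$, all $\Gamma\ge1$, all $\eta_0\in(0,1)$ and every nonincreasing $\tau:\mathbb N\to(0,1)$, there is an $M$ with the following property. Let $b_1,\dots,b_J$ be polynomials in $\xi$ of degree at most $d$ and norm at most $\Gamma$. In time $M(nB)^{O(d)}$ one can compute an integer $m\le M$, a list $p$ of at most $m$ forms, and real polynomials $Q_1,\dots,Q_J$, such that:

1. each form has degree at most $d$ and norm at most $1$, and is either a single variable or $\tau(m)$-regular;
2. the degree of each $Q_j$ and the sum of the absolute values of its coefficients are at most $m$;
3. for every basis $\psi$, $\ \Pr\big[\max_j|b_j[\psi]-Q_j(p[\psi])|>\eta_0\big]\le\eta_0$.

The proof is in Appendix A. Exact eigenfunctions may be unbounded, and their eigenvalues need not lie on a grid. We therefore replace them by approximate ones.

**Lemma 2.7.** For every $\omega\in(0,\lambda_0)$ there are a basis $\psi$ and *weights* $\lambda_{i,a}\in\omega\mathbb Z\cap[\lambda_0/2,\Lambda+\lambda_0]$ as follows. Each $\psi_{i,a}$ is smooth on $\mathbb R$, and its derivative has compact support in the interval of $\mu_i$. These functions come from a finite list that does not depend on $n$. If $D$ multiplies each monomial by the sum of the weights of its variables, then every $p$ of degree at most $d$ satisfies
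$$\|p[\psi]-p[\varphi]\|_2\le d\omega\|p\|,\qquad \|L\,p[\psi]+(Dp)[\psi]\|_2\le d\omega\|p\| .\tag{2}$$

*Proof.* Fix one of the finitely many relevant marginals, with density $\rho$. The derivative $\partial$, with domain $H^1(\rho)$, is the adjoint of the operator $v\mapsto-(\rho v)'/\rho$ on $C_c^\infty$. Hence $\partial^*$ is the closure of that operator.

An eigenfunction $\varphi$ with eigenvalue $\lambda>0$ satisfies $\partial^*\varphi'=\lambda\varphi$. So there are $v_q\in C_c^\infty$ with $v_q\to\varphi'$ and $\partial^*v_q\to\lambda\varphi$ in $L^2(\rho)$. Their mean-zero primitives $u_q$ converge to $\varphi$ by the Poincaré inequality, and $L_iu_q\to-\lambda\varphi$.

Orthonormalize such approximants, and round each eigenvalue to the nearest multiple of $\omega$. For large $q$, both maps
$$\alpha\mapsto\sum_a\alpha_a(\psi_{i,a}-\varphi_{i,a}),\qquad \alpha\mapsto\sum_a\alpha_a(L_i\psi_{i,a}+\lambda_{i,a}\psi_{i,a})$$
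have norm at most $\omega$, and both take values in the mean-zero functions.

Split $p$ according to the set of coordinates that a monomial uses. On each part, either expression in (2) is a sum of at most $d$ tensor products, each consisting of one of these maps and several isometries. Different parts have orthogonal images. This proves (2). ∎

**Choice of parameters.** We do not control the integer $m$ returned by Lemma 2.6. For every possible $m$ we therefore choose three numbers in advance:

- $\eta$, small in terms of $m$;
- $\omega$, small in terms of $m$ and $\eta$;
- $\tau=\tau(m)$, small in terms of $m$, $\eta$ and $\omega$, and nonincreasing in $m$.

Finitely many smallness conditions appear below, and none involves $n$. The constant $N$ in the next lemma depends only on $K,\mathcal R,\varepsilon$, and is fixed in Claim 2.11.

**Lemma 2.8.** In time $Cn^{O(d)}$ one can compute an integer $m\le C$, a set $H\subseteq[n]$, scores $s=(s_1,\dots,s_r)$ that do not depend on $x_H$, and functions $g_j:\mathbb R^H\times\mathbb R^r\to\mathbb R$, such that:

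(a) $\sum_j\|b_j[\varphi]-g_j(x_H,s(x))\|_1\le5\varepsilon$. Each $g_j$ is bounded by $G=J(K+1)^2/\varepsilon$. It is Lipschitz with a constant independent of $n$, and its Lipschitz constant in the second argument is at most $C_m$, independently of $\eta,\omega,\tau$.

(b) $|H|\le m+N$. Either $H=[n]$, or $H$ contains a set $I$ of $N$ coordinates on which no $g_j$ depends.

(c) $r\le Cm/\omega$, and $s_l=\bar p_l[\psi]/\sqrt{\lambda_l}$. Here $\psi$ is the basis of Lemma 2.7, and the $\bar p_l$ are orthonormal forms with $D\bar p_l=\lambda_l\bar p_l$ and $\lambda_l\ge\lambda_0/2$. They are $\tau'$-regular for $\tau'=C\tau\sqrt{m/\omega}/\eta$.

The constants in (c) do not depend on the choice of $\eta,\omega,\tau$.

*Proof.* Apply Lemma 2.6 with $\Gamma=K+1$ and $\eta_0=\varepsilon/(J(1+2G))$. Obtain $q_j$ from $Q_j$ by clipping its value at $\pm G$ and each of its arguments at $\pm\sqrt{m/\eta_0}$. Then $q_j$ is $C_m$-Lipschitz.

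Clipping $b_j[\psi]$ at $\pm G$ costs at most $\varepsilon/J$ in $L^1$. The error in Lemma 2.6 then costs at most $(1+2G)\eta_0=\varepsilon/J$. Some argument is clipped with probability at most $\eta_0$, which costs at most $\varepsilon/J$ more. Together with (2), this gives, for small $\omega$,
$$\sum_j\|b_j[\varphi]-q_j(p[\psi])\|_1\le4\varepsilon .\tag{3}$$

Let $H$ consist of the coordinates of the single variables in the list $p$, together with $N$ other coordinates. If fewer than $N$ remain, take $H=[n]$. We process the regular forms in three steps.

First, delete all monomials that touch $H$. This preserves regularity. Every slice of a regular tensor with one index fixed has Frobenius norm at most $\tau$. So each form changes by at most $C\tau\sqrt{|H|}\le\eta$ in norm.

Second, split each form according to the total weight of its monomials. There are at most $W=C/\omega$ possible weights. Each piece is still $\tau$-regular. Indeed, a flattening of the piece of weight $\lambda$ keeps only the blocks with row weight $u$ and column weight $\lambda-u$, and these blocks occupy disjoint rows and columns.

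Third, consider the at most $m$ pieces $f_1,f_2,\dots$ of a given degree and weight. Keep the left singular vectors of the map $\alpha\mapsto\sum_i\alpha_if_i$ whose singular values are at least $\eta/\sqrt W$. These forms are orthonormal and $(\tau\sqrt{mW}/\eta)$-regular, and every $f_i$ is within $\eta/\sqrt W$ of their span.

The kept forms, over all degrees and weights, are the $\bar p_l$. They satisfy (c).

By orthogonal projection, each regular $p_i[\psi]$ is within $2\eta$ in $L^2$ of some $\langle\alpha_i,s\rangle$ with $|\alpha_i|^2\le d(\Lambda+\lambda_0)$. Define $g_j(u,z)$ from $q_j$ by substituting $\langle\alpha_i,z\rangle$ for each regular form, and $\psi_{i,a}(u_i)$ for each single variable $\xi_{i,a}$. This adds at most $C_m\eta\le\varepsilon$ to (3), which proves (a) and (b). ∎

### 2.3 Splitting off the scores

Regular forms are almost affine on bounded balls around typical points, in all directions at once. The following lemma is proved in Appendix B.

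**Lemma 2.9.** Fix $d,B,\Gamma$ and $R$. Let $\psi$ be a basis of smooth functions that, together with their first two derivatives, are bounded by $\Gamma$ on $\mathbb R$. Let $f=p[\psi]$ and $\tilde f=\tilde p[\psi]$, where $p,\tilde p$ are $\tau$-regular forms of degree at most $d$ and norm at most $\Gamma$. Then, as $\tau\to0$, uniformly in $n$,
$$\mathbb E\sup_{|v|\le R}\|\nabla^2f(x+v)\|^4\to0,\qquad \operatorname{Var}\langle\nabla f,\nabla\tilde f\rangle\to0 .$$

Let $\bar\mu$ be the marginal of $\mu$ on the coordinates outside $H$. Let $\nabla s$ be the matrix with columns $\nabla s_l$. Let $\nu$ be the centered Gaussian measure on $\mathbb R^r$ with independent coordinates of variances $1/\lambda_l$. Put
$$\beta=(2+2d/\lambda_0)\,\omega,\qquad A=\frac8\eta\sqrt{2r/\lambda_0},\qquad R=K+3A .$$
The number of scores grows as $\omega$ shrinks, but only like $1/\omega$. Hence $\beta A\le C\sqrt{m\omega}/\eta$, and we can choose $\omega$ so that
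$$8\beta A\le\eta,\qquad \beta K\le\eta<1 .\tag{4}$$

Call a point $y\in\mathbb R^{[n]\setminus H}$ *flat* if there is a linear isometric embedding $E_y:\mathbb R^r\to\mathbb R^{[n]\setminus H}$ with
$$\|\nabla s(y+v)-E_y\|\le\beta\qquad\text{for all }|v|\le R .$$

**Lemma 2.10 (Splitting).** There is a coupling of $(Y,Z)\sim\bar\mu\otimes\nu$ with $Y'\sim\bar\mu$ such that, with probability at least $1-\eta$, the point $Y$ is flat and
$$|s(Y')-Z|\le\eta,\qquad \big|Y'-Y-E_Y(Z-s(Y))\big|\le\eta .\tag{5}$$

In words, one can resample the scores by a straight move along their gradients, and the result is still close to a sample from $\bar\mu$.

*Proof.* **Most points are flat.** For $\alpha\in\mathbb R^r$, let $f=\langle\alpha,s\rangle$. Then $\mathbb E|\nabla f|^2=-\langle Lf,f\rangle$. By (2), this differs from $|\alpha|^2$ by at most $d\omega\|f\|_2^2\le(2d\omega/\lambda_0)|\alpha|^2$. Thus
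$$\|\mathbb E[\nabla s^\top\nabla s]-I\|\le2d\omega/\lambda_0 .$$
By Lemma 2.9, for small $\tau$, the following hold with probability at least $1-\eta/2$. The matrix $\nabla s(Y)^\top\nabla s(Y)$ is within $\omega$ of its mean, and $\|\nabla s(Y+v)-\nabla s(Y)\|\le\omega$ for all $|v|\le R$. Then $Y$ is flat, with $E_Y$ the isometric factor in the polar decomposition of $\nabla s(Y)$.

**A measure-preserving flow.** Consider the differential equation
$$\dot y=\nabla s(y)\,z,\qquad \dot z_l=\frac{(Ls_l)(y)}{\lambda_l}.$$
The functions $\nabla s$ and $Ls_l$ are smooth and bounded, so solutions exist for all time. The velocity of $y_i$ vanishes outside a compact subset of the interval of $\mu_i$, so $y$ stays in the open box where $\bar\mu$ has positive density.

The divergence of this vector field with respect to $\bar\mu\otimes\nu$ is
$$\sum_lz_l\,Ls_l-\sum_l\lambda_lz_l\cdot\frac{Ls_l}{\lambda_l}=0 .$$
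By Liouville's theorem, the solution $(Y_t,Z_t)$ started at $(Y,Z)$ has law $\bar\mu\otimes\nu$ at every time. Set $Y'=Y_{\pi/2}$.

**The flow is nearly a rotation.** Write $\dot z=-s(y)+e(y)$. By (2), $\|e_l\|_2\le d\omega\lambda_l^{-3/2}$. Therefore $\mathbb E|e(Y_t)|\le\beta\sqrt{2r/\lambda_0}$, while $\mathbb E|Z_t|\le\sqrt{2r/\lambda_0}$. By Markov's inequality, with probability at least $1-\eta/2$,
$$\int_0^{\pi/2}|Z_t|\,dt\le A,\qquad \int_0^{\pi/2}|e(Y_t)|\,dt\le\beta A .$$

Assume these bounds, and that $Y$ is flat. While $|Y_t-Y|\le R$, the speed of $Y_t$ is at most $2|Z_t|$. Since $2A<R$, the path never leaves this ball before time $\pi/2$. Consequently $\frac{d}{dt}s(Y_t)=\nabla s^\top\nabla s\,Z_t$ is within $3\beta|Z_t|$ of $Z_t$.

The complex vector $\zeta_t=s(Y_t)+\mathrm iZ_t$ thus satisfies $\dot\zeta=-\mathrm i\zeta$, up to an error whose norm has integral at most $4\beta A$. It follows that $|\zeta_{\pi/2}+\mathrm i\zeta_0|\le4\beta A$. Taking real parts gives $|s(Y')-Z|\le4\beta A$.

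Next, $\int Z_t\,dt$ is within $3\beta A$ of $s(Y')-s(Y)$, and so within $7\beta A$ of $Z-s(Y)$. Finally, $Y'-Y$ is within $\beta A$ of $E_Y\int Z_t\,dt$. Now (5) follows from (4). ∎

### 2.4 Proof of Theorem 2.3

The *small game* has inputs $(w,u,z)\in\mathbb R^k\times\mathbb R^H\times\mathbb R^r$. Its cost is given by the same function $\Phi$, applied to Euclidean distance in $(u,z)$. For a set $S'$ of such inputs, define $c_{S'}$ and $U_j^{S'}$ as before. Put
$$V(S')=\mathbb E_{(u,z)\sim\mu_H\otimes\nu}\sum_jg_j(u,z)\,U_j^{S'}(u,z),\qquad \bar V(S)=\mathbb E_{x\sim\mu}\sum_jg_j(x_H,s(x))\,U_j^S(x).\tag{6}$$
By Lemmas 2.5 and 2.8(a), with probability at least $1-\delta$, every $S$ satisfies
$$|\mathrm{pay}(S)-\Pr[h=-1]-\bar V(S)|\le18\varepsilon .\tag{7}$$

We first show that no classifier does much better than the small game allows.

**Claim 2.11.** For every $S$ there is an $S'$ with $V(S')\ge\bar V(S)-2\varepsilon$.

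*Proof.* If $H=[n]$, then $r=0$ and we take $S'=S$. Otherwise, use the coupling of Lemma 2.10 and an independent $u\sim\mu_H$. We have
$$\bar V(S)=\mathbb E\sum_jg_j(u,s(Y'))\,U_j^S(u,Y').$$
Condition on $Y$ being flat, replace $s(Y')$ by $Z$, and replace $Y'$ by $Y+E_Y(Z-s(Y))$. The factors are bounded and Lipschitz, so by (5) the expectation changes by at most $C_m\eta\le\varepsilon$.

The pair $(u,Z)$ is independent of $Y$. Hence some flat point $y$ satisfies
$$\mathbb E_{u,z}\sum_jg_j(u,z)\,U_j^S(\iota(u,z))\ge\bar V(S)-\varepsilon,\qquad \iota(u,z)=\big(u,\ y+E_y(z-s(y))\big).\tag{8}$$
Write $u=(u_0,u_I)$, with $I$ as in Lemma 2.8(b). By averaging, we can freeze $u_I$ at a value for which (8) still holds. Then $\iota$ is an affine isometric embedding of the space of pairs $(u_0,z)$.

For an accepted point $(w',x')\in S$, let $\iota(u_0',z')$ be the projection of $x'$ onto the image of $\iota$, and let $b$ be its distance from that image. Then
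$$|\iota(u_0,z)-x'|^2=|u_0-u_0'|^2+|z-z'|^2+b^2 .$$
Points with $b\ge K$ do not affect these prices, and we discard them. It remains to reproduce the extra distance $b$ inside the small game. We do so by making Contestant move the spare coordinates $u_I$ to a lattice.

Let $\kappa_1=\varepsilon\kappa/(2JGK)$, and round $b$ up to a positive multiple $\bar b$ of $\kappa_1$. Choose one shift $o$ uniformly from $[0,1]^I$, and let
$$\mathcal L_{\bar b}=\bar b\sqrt{12/N}\,(\mathbb Z^I+o).$$
For each remaining $(w',x')\in S$, put into $S'$ all points $(w',u_0',u_I',z')$ with $u_I'\in\mathcal L_{\bar b}$.

For any fixed $u_I$, the quantity $\operatorname{dist}(u_I,\mathcal L_{\bar b})^2$ is a sum of $N$ independent terms. It has mean $\bar b^2$ and variance at most $\bar b^4/N$. Therefore
$$\mathbb E_o\big|\operatorname{dist}(u_I,\mathcal L_{\bar b})-\bar b\big|\le\bar b/\sqrt N .$$
There are at most $K/\kappa_1+1$ values of $\bar b$, each at most $K+1$. Fix $N$ so large that these errors sum to at most $\kappa_1$.

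Since $\Phi$ is monotone and Lipschitz in the distance,
$$\mathbb E_o\big|c_{S'}(w_j,u_0,u_I,z)-c_S(w_j,\iota(u_0,z))\big|\le2K\kappa_1 .$$
The functions $g_j$ do not depend on $u_I$. So $\mathbb E_oV(S')$ is within $2JGK\kappa_1/\kappa=\varepsilon$ of the expectation in (8) with $u_I$ frozen. Some shift $o$ therefore gives the claim. ∎

Conversely, Jury can play any strategy of the small game without opening new ways to cheat.

**Claim 2.12.** For every $S'$, we have $|\bar V(\mathrm{lift}(S'))-V(S')|\le\varepsilon$.

*Proof.* Let $S=\mathrm{lift}(S')$, and let $x=(u,y)$ with $y$ flat. Flatness gives
$$|s(y+v)-s(y)-E_y^\top v|\le\beta|v|\le\eta\qquad\text{for }|v|\le K .$$

Suppose that $(w',u',z')\in S'$ and that $(u',z')$ is at distance less than $K$ from $(u,s(y))$. The point $x'=(u',\,y+E_y(z'-s(y)))$ is at the same distance from $x$. Its scores are within $\eta$ of $z'$, so $(w',x')\in S$. Hence
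$$c_S(w,x)\le c_{S'}(w,u,s(y)).$$

Conversely, suppose that $(w',x')\in S$, with witness $z'$, and that $|x-x'|<K$. Then $|(u,s(y))-(x_H',z')|\le|x-x'|+2\eta$. Hence
$$c_{S'}(w,u,s(y))\le c_S(w,x)+2K\eta .$$

Since $y$ is flat with probability at least $1-\eta$, the value $\bar V(S)$ is within $C_m\eta$ of
$$\mathbb E\sum_jg_j(u,s(Y'))\,U_j^{S'}(u,s(Y')).$$
By (5), this is within $C_m\eta$ of $V(S')$. Taking $\eta$ small proves the claim. ∎

It remains to carry out step 3 of the algorithm. Choose a box that contains $(u,z)$ with probability at least $1-\eta$. Accepted points more than $K$ away from this box, or with $|w'|>K/\varepsilon+K$, do not affect any $U_j^{S'}$ inside the box. Discard them, and round the other points to a grid so that each moves by at most $\eta$. For small $\eta$, this changes $V$ by at most $\varepsilon$.

Enumerate all subsets of this grid, and evaluate $V$ on each to within $\varepsilon$ by numerical integration. The dimension, the box and the Lipschitz constants are bounded independently of $n$, and so is the time taken. The best subset $S'$ has $V(S')\ge\sup V-3\varepsilon$.

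By Claims 2.11 and 2.12, $\bar V(\mathrm{lift}(S'))\ge\sup_S\bar V(S)-6\varepsilon$. By (7),
$$\mathrm{pay}(\mathrm{lift}(S'))\ge\mathrm{OPT}-42\varepsilon .$$
Undoing the rounding of the $\sigma_i$ loses at most $2\varepsilon$ more. To test membership, one evaluates the scores and scans the finite set $S'$. Rescaling $\varepsilon$ completes the proof of Theorem 2.3. ∎

**Remark 2.13.** The classifier is also easy to respond to. At a flat point, the move along $E_y$ in Claim 2.12 can be computed in polynomial time, and the best such move costs at most $2K\eta$ more than a best response.

## 3 Lower bounds

In this section $k=0$, the cost is $|x-y|$, and $x\sim\rho^{\otimes n}$ for a fixed shape $\rho$. Both bounds hold for learners with unlimited running time. The first shows that the exponent in Theorem 2.3 is nearly optimal.

**Theorem 3.1.** Let $\theta$ be uniform on $(0,1]$ and independent of $x$. There is a $c_\rho>0$ such that, for all small $\varepsilon$ and all $n$ large in terms of $\varepsilon$, every $(\varepsilon,1/2)$ strategy-robust learner for arbitrary targets $h(x)$ needs at least $n^{c_\rho/\varepsilon^2}$ examples.

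*Proof.* By (1), $\mathrm{pay}(S)=\frac12+\mathbb E[h\,(\frac12-c_S)]$. Fix a smooth function $\psi$ with compactly supported derivative, and with mean $0$ and variance $1$ under $\rho$. Let $\lambda=\mathbb E(\psi')^2$.

For a fixed $\ell\ge2$, take $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ coordinates each, and let $F=\lfloor n/\ell\rfloor^\ell$. Let $T\in\mathbb R^F$ be standard Gaussian, and define
$$f_T(x)=F^{-1/2}\sum T_{i_1\dots i_\ell}\,\psi(x_{i_1})\cdots\psi(x_{i_\ell}),$$
where $i_q$ ranges over the $q$-th block. The target is $h=\operatorname{sign}f_T$. All limits below are as $n\to\infty$.

We use two facts. First, $\|f_T-f_{T'}\|_2=F^{-1/2}|T-T'|$. Second, over random $T$ and $x$, the value $f_T(x)$ converges in law to a standard Gaussian $g$. Indeed, given $x$ it is a centered Gaussian, and its variance tends to $1$ in probability by the law of large numbers.

**The optimum is large.** A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. So with probability $1-o(1)$, the form underlying $f_T$ is $o(1)$-regular and has norm $1+o(1)$.

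Put $s=f_T/\sqrt{\ell\lambda}$, so that $\mathbb E|\nabla s|^2=1+o(1)$. By Lemma 2.9, for all but an $o(1)$ fraction of points $x$, we have $|\nabla s(x)|=1+o(1)$, and $s$ is affine up to $o(1)$ on the ball of radius $2$ around $x$. At such a point, the price of $S=\{s\ge1/2\}$ is within $o(1)$ of $\frac12-s(x)$ clipped to $[0,1]$. Thus
$$\mathrm{OPT}\ge\tfrac12+\mathbb E_x\min\{|s|,\tfrac12\}-o(1).$$
By the two facts and Gaussian concentration in $T$, the middle term converges in probability to $\mathbb E\min\{|g|/\sqrt{\ell\lambda},\frac12\}$. This is at least $3\varepsilon$ for some $\ell=\Theta_\rho(1/\varepsilon^2)$, which we now fix.

**The learner's payoff is small.** Let $\eta=\varepsilon/10$, and suppose that the learner uses $m\le\eta^4F/2$ examples. Fix its coins and the unlabeled examples, which are independent of $T$. It then has at most $2^m$ possible outputs.

Let $\tilde h$ be $f_T/\eta$ clipped to $[-1,1]$. For each fixed $S$, the map $T\mapsto\mathbb E_x[\tilde h\,(\frac12-c_S)]$ is odd and $1/(\eta\sqrt F)$-Lipschitz. It exceeds $\eta$ with probability at most $e^{-\eta^4F/2}$. By a union bound, with probability $1-o(1)$ it is at most $\eta$ for all possible outputs.

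Also $\|h-\tilde h\|_1\le\Pr_x[|f_T|\le\eta]$. For large $n$ this has mean at most $\eta$, so it is at most $10\eta$ with probability at least $0.9$.

Hence, with probability $0.9-o(1)$, the learner's payoff is at most $\frac12+6\eta<\mathrm{OPT}-\varepsilon$. So for some $T$ the learner fails with probability greater than $1/2$. ∎

The second bound shows that the spread in valuations is what makes the problem tractable.

**Theorem 3.2.** Let $\rho$ be bounded and let $\theta\equiv1$. Every $(1/20,1/20)$ strategy-robust learner needs $n^{\Omega(n)}$ examples, even for targets with $\mathrm{OPT}=1$.

*Proof.* Take a Poisson process in $\mathbb R^n$ with one expected point per unit ball. Mark each point by an independent fair coin. Let $h=1$ exactly on the union of the open unit balls around the marked points. Accepting the marked points has payoff $1$.

A fresh input $x$ lies in the unit ball of exactly one point of the process with probability $1/e$. Every ball of radius $2$ has measure at most $v_n=n^{-n/2}e^{O(n)}$. So one of $m$ examples lies within distance $2$ of $x$ with probability at most $mv_n$.

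If the first event occurs and the second does not, then $h(x)$ is a fair coin independent of everything the learner has seen. The expected error is therefore at least $(1/e-mv_n)/2$. A $(1/20,1/20)$ learner has expected error at most $1/10$, which forces $m=\Omega(1/v_n)$. ∎

Two questions remain open. One is whether Theorem 2.3 holds for all strongly log-concave reference measures, since our decomposition uses independence. The other is whether it has an analogue for $\ell_1$ and Hamming costs at budgets of order $\sqrt n$. There an affordable move can have unbounded Euclidean length, and Lemma 2.9 no longer controls it.

## Appendix A: Proof of Lemma 2.6

We use induction on $d$. The case $d=0$ is trivial. For $d=1$, an *atom* is a single variable. For $d\ge2$, an atom is a product $fg$ of degree $d$, where $f$ and $g$ are forms of norm $1$ on disjoint sets of coordinates. Every atom has norm $1$.

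**Claim A.1.** If a form $u$ of degree $d$ is not $\tau$-regular, one can find in time $(nB)^{O(d)}$ an atom $a$ with $|\langle u,a\rangle|\ge2^{-d}\tau$.

*Proof.* For $d=1$ this is the definition. For $d\ge2$, let $T$ be the tensor of $u$. Some flattening has unit singular vectors $F,G$, of orders $q$ and $d-q$, with $\langle T,F\otimes G\rangle>\tau$. Like $T$, they are symmetric and vanish on repeated coordinates.

Color the coordinates red or blue, independently and uniformly. Restrict $F$ to red indices and $G$ to blue indices, obtaining $F'$ and $G'$. Since $T$ is supported on distinct coordinates,
$$\mathbb E\langle T,F'\otimes G'\rangle=2^{-d}\langle T,F\otimes G\rangle .$$
The method of conditional expectations finds a coloring that achieves at least this value. The forms $f,g$ with tensors $F',G'$ satisfy $\langle u,fg\rangle=d!\,\langle T,F'\otimes G'\rangle$ and $\|f\|\|g\|\le\sqrt{q!(d-q)!}\le d!$. Normalizing them proves the claim. ∎

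We maintain a list of atoms. The *residual* $u_j$ is the component of the degree-$d$ part of $b_j$ orthogonal to their span. We work in stages, with thresholds $1=\tau_1\ge\tau_2\ge\cdots$ defined below. In stage $t$, while some residual is not $\tau_t$-regular, we add the atom given by Claim A.1. Let $u_j^t$ be the residuals at the end of stage $t$.

Each addition up to that point lowers $\sum_j\|u_j\|^2$ by at least $4^{-d}\tau_t^2$. So the list then has at most $N_t=4^dJ\Gamma^2/\tau_t^2$ atoms. Each new atom is at distance at least $2^{-d}\tau_t/\Gamma$ from the span of the earlier ones, because it correlates with a residual. This bounds the Gram determinant from below. Hence the projections onto the span have coefficients bounded in terms of $d,J,\Gamma$ and $\tau_t$.

The spans are nested, so $\sum_t\sum_j\|u_j^t-u_j^{t+1}\|^2\le J\Gamma^2$. Therefore some $t\le\lceil8J\Gamma^2/\eta_0^3\rceil$ has $\sum_j\|u_j^t-u_j^{t+1}\|^2\le\eta_0^3/8$. For this $t$, write
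$$b_j=b_j^{<}+\sum_a\alpha_{j,a}\,a+u_j^{t+1}+(u_j^t-u_j^{t+1}).\tag{9}$$
Here $b_j^<$ has degree less than $d$, and the sum is over the atoms present after stage $t$. By Chebyshev's inequality, in any basis, the last term is at most $\eta_0/2$ in absolute value for all $j$, except with probability $\eta_0/2$.

Apply the induction hypothesis to the polynomials $b_j^<$ and, if $d\ge2$, to the factors of these atoms. Use an accuracy $\eta_0'\le\eta_0/4$ and a regularity function specified below. Except with probability $\eta_0/4$, all factors are bounded by $\sqrt{8N_t/\eta_0}$. So if $\eta_0'$ is small in terms of the stage-$t$ bounds, substituting the approximations into the first two terms of (9) causes an error of at most $\eta_0/2$, except with probability $\eta_0/2$.

Append the forms $u_j^{t+1}/\Gamma$ to the list returned by the induction. If $d=1$, also append the atoms. Dropping the last term of (9) now defines polynomials $Q_j$ that satisfy property 3.

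Suppose that the inductive call returns the integer $m'$. The length of our list, and the degrees and coefficient sums of the $Q_j$, are at most $m=\Psi_t(m')$. Here $\Psi_t$ is an increasing integer function that depends only on $d,J,\Gamma$ and $\tau_t$.

Make the inductive call with the regularity function $\tau\circ\Psi_t$, and let $M_t$ be the resulting bound on $m'$. This bound does not involve $\tau_{t+1}$, so we may define
$$\tau_{t+1}=\min\{\tau_t,\ \tau(\Psi_t(M_t))\}.$$
Then every form in our list is a single variable or is $\tau(m)$-regular. The number of stages is bounded, so $m$ and the number of atoms are bounded independently of $n$. This also gives the running time. ∎

## Appendix B: Proof of Lemma 2.9

In this appendix, constants depend only on $d,B,\Gamma,R$ and $\lambda_0$. Regard $p$ as a polynomial function of the real vector $\xi$, of degree $\ell$ and with tensor $T$.

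**Gaussian inputs.** Let $g$ be a standard Gaussian vector. Write $I_\ell(T)$ for the multiple Wiener integral of the symmetrization of $T$, so that $p(g)=I_\ell(T)$. We use three standard facts [NP12, Chapter 2]:

- $\mathbb E\,I_\ell(T)^2\le\ell!\,\|T\|_F^2$.
- For symmetric $T,T'$ of order $\ell$, we have $I_\ell(T)I_\ell(T')=\sum_{q=0}^\ell q!\binom{\ell}{q}^2I_{2\ell-2q}(T\otimes_qT')$, where $\otimes_q$ contracts $q$ pairs of indices.
- $\mathbb EF^4\le9^d(\mathbb EF^2)^2$ for every polynomial $F(g)$ of degree at most $d$.

Consider the vector-valued polynomials $W_1=(\nabla^2p)^2$ and $W_2=((\partial_ep)^2)_e$, with the Euclidean norm on their entries. They satisfy $\|\nabla^2p\|^4\le|W_1|^2$ and $\|\nabla p\|_\infty^4\le|W_2|^2$.

The entries of $\nabla^2p(g)$ are $\ell(\ell-1)I_{\ell-2}(T_{e,e',\cdot})$. Squaring this matrix contracts one index, and the product formula contracts between $0$ and $\ell-2$ more. Hence
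$$\mathbb E|W_1(g)|^2\le C\sum_{q=1}^{\ell-1}\|T\otimes_qT\|_F^2\le C\tau^2 ,$$
because $T\otimes_qT=MM^\top$ for a flattening $M$, and $\|MM^\top\|_F\le\|M\|\,\|T\|_F$.

Regularity also gives $\mathbb E(\partial_ep)^2\le C\tau^2$ for each $e$, while $\sum_e\mathbb E(\partial_ep)^2\le C$. By the third fact, $\mathbb E|W_2(g)|^2\le C\tau^2$ and $\mathbb E|\nabla p(g)|^4\le C$.

For a vector-valued polynomial $W$ of degree at most $2d$, the Hermite expansion gives $\mathbb E\|\nabla^jW(g)\|_F^2\le(2d)^j\,\mathbb E|W(g)|^2$. By Taylor's formula, for every $R'$,
$$\Big\|\sup_{|v|\le R'}|W(g+v)|\Big\|_2\le\sum_j\frac{(R'\sqrt{2d})^j}{j!}\,\|W\|_2=e^{R'\sqrt{2d}}\,\|W\|_2 .$$
Define
$$\Theta(\xi)=\sup_{|v|\le\Gamma\sqrt BR}\big(\|\nabla^2p(\xi+v)\|+\|\nabla p(\xi+v)\|_\infty\big)^4 .$$
Let $\Gamma'=\Gamma B\sqrt{\pi/2}$. The estimates above and the homogeneity of $p$ give $\mathbb E\,\Theta(\Gamma'g)\le C\tau^2$.

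**General inputs.** Let $\zeta$ be a mean-zero random vector in $[-\Gamma,\Gamma]^B$, and let $F$ be convex on $\mathbb R^B$. With $\pm$ a uniform sign,
$$\mathbb EF(\zeta)\le\frac1B\sum_a\mathbb EF(B\zeta_ae_a)\le\frac1B\sum_a\mathbb EF(\pm\Gamma Be_a)\le\mathbb EF(\Gamma'g).$$
The last step is Jensen's inequality, conditioning on the sign of $g_a$.

The polynomial $p$ is affine in the block of variables belonging to each coordinate. So $\Theta$ and $|\nabla p|^4$ are convex in each block separately. Let $\xi(x)=(\psi_{i,a}(x_i))_{i,a}$. Replacing its independent blocks by Gaussian blocks one at a time gives
$$\mathbb E\,\Theta(\xi(x))\le C\tau^2,\qquad \mathbb E|\nabla p(\xi(x))|^4\le C .$$

The map $x\mapsto\xi(x)$ is $\Gamma\sqrt B$-Lipschitz. If $\xi'$ denotes its Jacobian, the chain rule gives
$$\nabla^2f=(\xi')^\top(\nabla^2p)\,\xi'+\operatorname{diag}\Big(\sum_a\psi_{i,a}''\,\partial_{i,a}p\Big)_i .$$
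Therefore $\mathbb E\sup_{|v|\le R}\|\nabla^2f(x+v)\|^4\le C\tau^2$ and $\mathbb E|\nabla f|^4\le C$. The same bounds hold for $\tilde f$. Finally, by the Poincaré and Cauchy–Schwarz inequalities,
$$\operatorname{Var}\langle\nabla f,\nabla\tilde f\rangle\le\lambda_0^{-1}\,\mathbb E\big|\nabla^2f\,\nabla\tilde f+\nabla^2\tilde f\,\nabla f\big|^2\le C\tau .$$
This proves both assertions. ∎
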